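# How Monotonic Is Monotonic Enough? A Threshold for Efficient Mechanisms under User Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Shifted Inverse mechanism releases any monotonic function under user differential privacy with down neighborhood optimal error, but it takes super-polynomial time. Sums and integer frequency moments, for which efficient versions are known, satisfy much more than monotonicity: their mixed differences of every order are nonnegative. We ask how many orders are needed if the mechanism can only evaluate the function. For $n$ users and outputs bounded by $D=n^a$, where $1\le a=o(\log n)$, the threshold is at order $k=\Theta(a)$. If $k/a\to\infty$, optimality ratio $n^{o(1)}$ is achievable in polynomial time. If $k/a\to0$, every polynomial-time mechanism has ratio $n^{1-o(1)}$, even for a constant privacy budget, and so does essentially no better than returning 0. We also show that for constant $k\ge2$ and quasi-polynomial $D\ge n^{\log n}$, a polylogarithmic ratio takes $n^{\Theta(\log\log D/\varepsilon)}$ evaluations.

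## KEYWORDS

Differential privacy; Higher-order monotonicity; Query complexity

## 1 INTRODUCTION

Under user differential privacy (user-DP), one person may contribute any number of tuples, alone or with others. Few functions then have small global sensitivity, so the noise has to adapt to the instance. Fang, Dong, and Yi [9] showed that monotonicity alone makes this possible. For any monotonic function with values in $[D]=\{0,\dots,D\}$, their `ShiftedInverse` mechanism competes with the best mechanism designed for the down neighborhood of the input. It does so by evaluating the function on $n^{O(\log D/\varepsilon)}$ sub-instances.

To obtain polynomial time, they treat functions one at a time. Their guarantees with neighborhood radius 1 are for sums and frequency moments, and come from writing the function as an explicit sum and solving a linear program. This suggests a question: *is there a stronger form of monotonicity under which a single mechanism, which does nothing with the function except evaluate it, is both efficient and near-optimal?*

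### 1.1 The Model

We use the model of [9]. An instance $V$ assigns multisets of tuples to groups of users. For a set $U$ of users, $V-U$ is obtained by deleting every tuple with a contributor in $U$. Two instances are neighbors with witness $u$ if one is obtained from the other by deleting some tuples to which $u$ contributes. In particular, such neighbors $V,V'$ satisfy $V-u=V'-u$.

We fix a public family $\mathcal V$ of instances, closed under deleting tuples, each having at most $n$ users. Functions $f:\mathcal V\to[D]$ are normalized so that $f(\varnothing)=0$. Throughout, $\varepsilon\le1/2$, $n$ exceeds an absolute constant, and

$$D=n^a,\qquad a\ge1 .$$

A *black-box* mechanism receives $V$ and the parameters, and may evaluate $f$ on any instances of $\mathcal V$. We count evaluations in the worst case.

### 1.2 Orders of Monotonicity

For a set $T$ of users, let

$$\Delta_Tf(V)=\sum_{U\subseteq T}(-1)^{|U|}f(V-U).$$

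Following Choquet [4], we say that a monotonic $f$ has *order $k$* if $\Delta_Tf(V)\ge0$ for every $V$ and every $T$ with $1\le|T|\le k$.

Order 1 is the assumption of [9]. Order 2 is supermodularity: a user's marginal contribution cannot grow when another user leaves. A sum has every order, because $\Delta_Tf(V)$ is the total of the tuples whose contributors include $T$. A mechanism *for order $k$* has to be private and accurate only on functions of that order.

### 1.3 Our Results

We measure utility by $(\rho,c)$-down neighborhood optimality (Section 3), where $\rho$ is the radius and $c$ the ratio. For order 2 and above, returning 0 already achieves $(1,2n)$. Our main result locates the order at which an efficient mechanism can do substantially better.

**Theorem 1.1.** *Fix $\varepsilon$, and let $k\ge2$ and $1\le a=o(\log n)$ depend on $n$.*

1. *If $k/a\to\infty$, there is a polynomial-time $\varepsilon$-DP black-box mechanism for order $k$ that is $(1,n^{o(1)})$-down neighborhood optimal.*
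2. *If $k/a\to0$, every $\varepsilon$-DP black-box mechanism for order $k$ with polynomially many evaluations has ratio at least $n^{1-o(1)}$, whatever the radius.*

Thus no fixed order suffices for all polynomial ranges, while any order tending to infinity does.

The second part also concerns the two conditions that `ApproxShiftedInverse` [9] places on a relaxation, approximability and smoothness. At order 2, approximability is easy. The downward local sensitivity can be computed with $n+1$ evaluations, and a greedy algorithm approximates the inverse sensitivity within a factor $1+\ln D$. The lower bound shows that no efficient relaxation can have both properties.

Finally, we give a mechanism for order 2 that reduces the exponent of `ShiftedInverse` from $\log D/\varepsilon$ to $\log\log D/\varepsilon$, and show that this exponent is optimal. Table 1 summarizes the bounds.

**Table 1: Black-box mechanisms. The last row assumes $a=o(\log n)$ for its first guarantee.**

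| Order | Evaluations | $(\rho,c)$ | Source |
|---|---|---|---|
| $k=1$ | $n^{O(\log D/\varepsilon)}$ | $(O(\log D/\varepsilon),O(\log D/\varepsilon))$ | [9] |
| $k\ge2$ | $n^{O(\log\log D/\varepsilon)}$ | $(1,O(\log^7D/\varepsilon))$ | Theorem 6.3 |
| $2\le k\ll a$ | at least $n^{\Omega(\log(a/k)/\varepsilon)}$ | any $\rho$, $c\le n^{1-\gamma}$ | Theorem 5.5 |
| $k=\omega(a)$ | polynomial | $(1,n^{o(1)}/\varepsilon)$; $c=O(2^a\log n\log\log D/\varepsilon)$ if $k\ge\log^2n$ | Theorem 4.5 |

## 2 RELATED WORK

Down neighborhood optimality was introduced in [5]. The mechanism of [9] achieves it by shifting the inverse sensitivity mechanism [1]. Linder, Raskhodnikova, Smith, and Steinke [12] extend that mechanism to arbitrary black-box functions, and prove query lower bounds for mechanisms that must be private on all functions. Steinke and Steinke [15] and Brown, Linder, Majid, and Singhal [2] trade evaluations against sample size in a statistical setting, and [2] proves a lower bound that requires privacy only on monotonic functions. None of these lower bounds applies to a mechanism that may assume order 2. We know of no earlier study of private evaluation as a function of the order.

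A sum with few terms can be reconstructed from evaluations [3] and then handled by a linear program. That route takes time proportional to the number of terms, which can be as large as $D$, and it does not cover finite orders.

Our closest technical antecedents concern truthful auctions. Dughmi, Roughgarden, and Yan [6] observed that Poisson rounding makes coverage functions concave. This is the infinite-order case of the convexity used in Section 4. Dughmi and Vondrák [7] separated coverage from submodular valuations using hidden partitions at many scales, building on the symmetry gap method [17]. We also use hidden partitions, together with a packing argument [10]. The new element of our lower bound is a pair of interlocking partitions, which lets the deletion of a few users change what is hidden at every scale at once.

## 3 PRELIMINARIES

### 3.1 Differential Privacy

A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(V)\in I]\le e^\varepsilon\Pr[M(V')\in I]$ for all neighbors $V,V'$ and events $I$. We use the Laplace mechanism, basic composition, and group privacy [8], as well as the following selection procedure.

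**Theorem 3.1 (Generalized exponential mechanism [14]).** *Let $q_1,\dots,q_m$ be scores, where $q_i$ changes by at most $s_i$ between neighbors. There is a polynomial-time $\varepsilon$-DP mechanism that sees the instance only through the scores and, with probability at least $0.9$, returns an $i$ with $q_i\le\min_j\{q_j+O(s_j\log(2m)/\varepsilon)\}$.*

### 3.2 Down Neighborhood Optimality

Let $\mathcal L(V,\rho)$ be the infimum of all $\xi$ such that some $\varepsilon$-DP mechanism has error at most $\xi$, with probability at least $2/3$, on each sub-instance of $V$ within distance $\rho$. A mechanism is *$(\rho,c)$-down neighborhood optimal* if on every $V$ its error is at most $c\cdot\mathcal L(V,\rho)$ with probability at least $2/3$.

For monotonic $f$, the downward local sensitivity is $\mathrm{DS}(V)=\max_u\Delta_uf(V)$. By [9, Theorem 3.4],

$$\mathcal L(V,1)\ge\mathrm{DS}(V)/2. \tag{1}$$

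If $f$ has order 2, deleting users does not increase $\Delta_uf$. Telescoping gives

$$f(V)-f(V-U)\le|U|\cdot\mathrm{DS}(V). \tag{2}$$

In particular, $f(V)\le n\cdot\mathrm{DS}(V)$.

## 4 A GENERAL MECHANISM FOR HIGH ORDERS

### 4.1 The Mechanism

`ShiftedInverse` is built on $\check f(V,j)=\min_{|U|\le j}f(V-U)$. We replace the set $U$ by deletion rates, and the budget $j$ by a price $\sigma$. Fix an integer $h\ge1$ and put

$$\delta=\frac{h+1}{k-1},\qquad \Lambda=hD^{1/h},\qquad L=\Lambda^{1+\delta}.$$

We aim for a ratio of order $\Lambda n^{2\delta}\log\log D/\varepsilon$. We may assume $\delta\le1$ and $\Lambda\le n$, since otherwise returning 0 suffices. Then $k\ge3$, $h\le n$, and $L\le\Lambda n^\delta\le n^2$.

Given rates $y_u\ge0$ for the users of $V$, let $U_y$ contain each $u$ independently with probability $1-e^{-y_u}$. For $\sigma\ge1$, define

$$F(y)=\mathbf E f(V-U_y),\qquad \Phi(y)=h\int_0^1F(ty)\,t^{h-1}dt,$$

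$$f_\sigma(V)=\min_{y\ge0}\Big\{\Phi(y)+\sigma\sum_uy_u^{1+\delta}\Big\}.$$

For a finite order, $F$ need not be convex. We will see that order $k$ bounds its negative curvature by a $1/(k-1)$ fraction of the rate at which its gradient decays. Averaging over $t$ bounds that rate by $h+1$, and the exponent $1+\delta$ compensates for what remains.

> **Algorithm 1: `PoissonInverse`**
>
> 1. For each $\sigma=2^in^\delta$, $0\le i\le\lceil\log_2D\rceil$, compute $\hat f_\sigma$ with $|\hat f_\sigma-f_\sigma(V)|\le3\sigma$. Allow total failure probability $\beta=\varepsilon/(60(D+1))$.
> 2. Set $s_\sigma=8L\sigma$ and $q_\sigma=13s_\sigma/\varepsilon-\hat f_\sigma$. Select $\sigma$ by Theorem 3.1 with budget $\varepsilon/4$.
> 3. Set $r=\hat f_\sigma+\mathrm{Lap}(4s_\sigma/\varepsilon)$.
> 4. Let $E=C_0\Lambda n^{2\delta}\log\log D/\varepsilon$, for a large constant $C_0$. If $r\le E$, set $r=0$. Round $r$ to the nearest point of $[D]$.
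> 5. Return $r$ with probability $0.9$, and a uniform element of $[D]$ otherwise.

### 4.2 Analysis

**Lemma 4.1.** *The sensitivity of $f_\sigma$ is at most $\sigma L+1$. Moreover $f_\sigma(V)\le f(V)$, and $f_\sigma(V)\ge f(V)-\mathrm{DS}(V)$ whenever $\sigma\ge n^\delta\,\mathrm{DS}(V)$.*

*Proof.* Neighbors with witness $u$ share $V-u$, so for the first claim it suffices to show

$$f_\sigma(V-u)\le f_\sigma(V)\le f_\sigma(V-u)+\sigma L+1. \tag{3}$$

We can index both minimizations by the users of $V$, since a user without tuples has rate 0 at the optimum. The left inequality follows from monotonicity. For the right one, take the optimal rates for $V-u$ and set $y_u=\Lambda$. This costs $\sigma L$. In the experiment defining $\Phi$, user $u$ then survives with probability

$$h\int_0^1e^{-t\Lambda}t^{h-1}dt\le h!/\Lambda^h\le1/D,$$

which adds at most 1 to $\Phi$.

Taking $y=0$ gives $f_\sigma(V)\le f(V)$. By (2), $f(V)-\Phi(y)\le\mathrm{DS}(V)\sum_uy_u$. If $\sigma\ge n^\delta\,\mathrm{DS}(V)$, each term $\mathrm{DS}(V)y_u-\sigma y_u^{1+\delta}$ is nonpositive for $y_u\ge1/n$, and at most $\mathrm{DS}(V)/n$ otherwise. Summing over $u$ proves the last claim. □

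Substitute $z_u=y_u^{1+\delta}$, and write $H(z)=\Phi(y)+\sigma\sum_uz_u$ for the objective.

**Lemma 4.2.** *If $f$ has order $k$, then $H$ is convex on $z>0$.*

*Proof.* For any function $g$ of instances, $-\partial_u\mathbf Eg(V-U_y)=\mathbf E\Delta_ug(V-U_y)$, where $\partial_u$ denotes $\partial/\partial y_u$. Also $\Delta_u\Delta_u=\Delta_u$. So for $1\le j\le k$ and users $u_1,\dots,u_j$, not necessarily distinct,

$$(-1)^j\partial_{u_1}\cdots\partial_{u_j}F(y)=\mathbf E\,\Delta_{\{u_1,\dots,u_j\}}f(V-U_y)\ge0 .$$

For $y>0$, these derivatives decay exponentially along the ray $ty$. Define the nonnegative symmetric array

$$\mu(u_1,\dots,u_k)=(-1)^k\,y_{u_1}\cdots y_{u_k}\int_1^\infty\frac{(t-1)^{k-3}}{(k-3)!}\,(\partial_{u_1}\cdots\partial_{u_k}F)(ty)\,dt .$$

Integrating by parts $k-2$ times shows that

$$\sum_{u_3,\dots,u_k}\mu(u,v,u_3,\dots,u_k)=y_uy_v\,\partial_u\partial_vF(y)=:B_{uv}(y).$$

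For any real vector $\xi$, expanding $\sum\mu(u_1,\dots,u_k)(\xi_{u_1}+\dots+\xi_{u_k})^2\ge0$ yields

$$\sum_{u,v}B_{uv}\xi_u\xi_v\ge-\frac1{k-1}\sum_u\xi_u^2\sum_vB_{uv}. \tag{4}$$

The matrix $\bar B_{uv}=y_uy_v\partial_u\partial_v\Phi(y)$ equals $h\int_0^1B_{uv}(ty)t^{h-1}dt$, so it satisfies (4) too.

Next, the quantity

$$s^{h+1}|(\partial_u\Phi)(sy)|=h\int_0^st^h\,|(\partial_uF)(ty)|\,dt$$

is nondecreasing in $s$. Differentiating at $s=1$ gives $\sum_v\bar B_{uv}\le(h+1)\,y_u|\partial_u\Phi(y)|$.

By the chain rule, the second derivative of $H$ in the direction $(\xi_uz_u)_u$ is

$$\frac1{(1+\delta)^2}\Big(\sum_{u,v}\bar B_{uv}\xi_u\xi_v+\delta\sum_u\xi_u^2\,y_u|\partial_u\Phi(y)|\Big).$$

The two inequalities and $\delta=(h+1)/(k-1)$ show that this is nonnegative. □

The value $F(y)$ may be dominated by very rare deletion sets, which direct sampling would miss. The average over $t$ removes this difficulty as well.

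**Lemma 4.3.** *Each of $\Phi(y)$ and $|\partial_u\Phi(y)|$ has an unbiased estimator $X$ that uses $O(n)$ evaluations and satisfies $\mathbf EX^2\le4^{h+1}(\mathbf EX)^2$.*

*Proof.* Up to a known factor, both quantities have the form $j\int_0^1\mathbf Eg(V-U_{ty})\,t^{j-1}dt$, where $(g,j)$ is $(f,h)$ or $(\Delta_uf,h+1)$. In both cases $g$ takes values in $[D]$ and does not increase when users are deleted.

Give each user $v$ an independent exponential clock of rate $y_v$, and let $U(t)$ be the users whose clocks have rung by time $t$. The estimator is

$$X=j\int_0^1g(V-U(t))\,t^{j-1}dt=\sum_{r=1}^DT_r^j,$$

where $T_r$ is the first time at which $g(V-U(t))<r$, capped at 1. The path $U(t)$ visits at most $n+1$ sets.

The set $U(s+t)$ is distributed as the union of independent copies of $U(s)$ and $U(t)$. Hence $\Pr[T_r>s+t]\le\Pr[T_r>s]\Pr[T_r>t]$. Multiplying by $s^{j-1}t^{j-1}$ and integrating over $s,t\ge0$ gives

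$$\mathbf ET_r^{2j}\le\binom{2j}{j}(\mathbf ET_r^j)^2,$$

which is the classical moment inequality for "new better than used" lifetimes [13]. Minkowski's inequality now gives $(\mathbf EX^2)^{1/2}\le2^j\,\mathbf EX$. □

**Lemma 4.4.** *Step 1 can be carried out in time $4^h\,\mathrm{poly}(n,\log D,\log(1/\varepsilon))$, with unit cost per evaluation.*

*Proof.* Iterating (3) gives $f_\sigma(V)\le n(\sigma L+1)\le2\sigma n^3$. So a minimizer has $z_u\le2n^3$ for all $u$. Raising its small coordinates to $1/n$ costs at most $\sigma$. Therefore the minimum $H^*=H(z^*)$ over the box $1/n\le z_u\le2n^3$ lies in $[f_\sigma(V),f_\sigma(V)+\sigma]$, and $H^*\le3\sigma n^3$.

Since $s^h\Phi(sy)$ is nondecreasing in $s$, we have $\sum_uy_u|\partial_u\Phi|\le h\Phi$. On the box, it follows that

$$\Big|\frac{\partial H}{\partial z_u}\Big|\le\frac{y_u|\partial_u\Phi|+\sigma z_u}{z_u}\le nh\,H\le n^2H .$$

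By Lemma 4.3 and the median of means, we can estimate $\Phi$ and its partial derivatives to any inverse-polynomial relative accuracy within the stated time. By the last display, this determines $\nabla\ln H$ to any inverse-polynomial additive accuracy.

Run $I$ steps of projected gradient descent on the box, using these estimates $\hat g_i$ of $\nabla\ln H(z_i)$. The box and the vectors $\hat g_i$ are polynomially bounded, so the standard regret bound [19] gives

$$\frac1I\sum_i\langle\hat g_i,z_i-z^*\rangle\le\frac{\mathrm{poly}(n)}{\sqrt I}.$$

By Lemma 4.2, $\langle\nabla\ln H(z),z-z^*\rangle\ge1-H^*/H(z)$. Thus, for a polynomial $I$, some iterate has $1-H^*/H(z_i)\le1/(6n^3)$, and hence $H(z_i)\le H^*+\sigma$. Estimate every $H(z_i)$ to relative accuracy $1/(4n^3)$ and return the smallest estimate. It is within $3\sigma$ of $f_\sigma(V)$. □

**Theorem 4.5.** *For functions of order $k$ and any integer $h\ge1$, `PoissonInverse` is $\varepsilon$-DP, runs in time $4^h\,\mathrm{poly}(n,\log D,\log(1/\varepsilon))$, and is $(1,c)$-down neighborhood optimal with*

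$$c=O\Big(h\,D^{1/h}\,n^{2(h+1)/(k-1)}\,\frac{\log\log D}{\varepsilon}\Big).$$

*Proof.* Accurate estimates on neighboring instances differ by at most $\sigma L+1+6\sigma\le s_\sigma$. Conditioned on accuracy, Steps 2–4 are therefore $(\varepsilon/2)$-DP. Removing the conditioning, the final output distributions satisfy $P(r)\le e^{\varepsilon/2}P'(r)+3\beta$. Step 5 ensures $P'(r)\ge1/(10(D+1))$, so

$$P(r)\le(e^{\varepsilon/2}+\varepsilon/2)P'(r)\le e^\varepsilon P'(r).$$

With probability at least $2/3$, the estimates are accurate, the selection succeeds, the Laplace noise is at most $12s_\sigma/\varepsilon$ in absolute value, and Step 5 keeps $r$. Since $\hat f_\sigma\le f(V)+3\sigma$, the error after Step 3 is then at most $f(V)+q_\sigma$.

Let $d=\max\{1,\mathrm{DS}(V)\}$, and compare with a candidate $\sigma^*\in[n^\delta d,2n^\delta d]$. By Theorem 3.1 and Lemma 4.1,

$$f(V)+q_\sigma\le\mathrm{DS}(V)+3\sigma^*+O(s_{\sigma^*}\log\log D/\varepsilon)\le Ed .$$

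If $\mathrm{DS}(V)=0$, then $f(V)=0$ and Step 4 returns it exactly. Otherwise the error after Step 4 is $O(E\cdot\mathrm{DS}(V))$. The result follows from (1). □

*Proof of Theorem 1.1(1).* Take $h=\min\{\lceil\sqrt{ak}\rceil,\lceil\log_2n\rceil\}$. Then $4^h=O(n^2)$ and $D^{1/h}=n^{a/h}$. Both $a/h$ and $(h+1)/(k-1)$ tend to 0. □

## 5 A LOWER BOUND FOR LOW ORDERS

Fix $\gamma\in(0,1)$ and let $\zeta=\gamma/12$. In this section, $A$ and $n$ are sufficiently large in terms of $\gamma$, and

$$k\ge2,\qquad Ak\le a\le n^\zeta,\qquad n^{-\zeta}\le\varepsilon\le1/2. \tag{5}$$

### 5.1 The Construction

We divide the users into blocks $R_0,\dots,R_m$ of rapidly increasing size. The function consists of levels, each of which masks all later levels until it is switched off. Level $i$ can be switched off by many deletions from $R_{i-1}\cup R_i$, or by far fewer deletions from $R_{i-1}$.

A mechanism that cannot tell $R_{i-1}$ from $R_i$ must take the first route. Most of its deletions then fall in $R_i$, and they switch off level $i+1$ before it is ever seen. So the mechanism sees only the even levels if level 0 is present, and only the odd levels if it is absent. Inserting or removing level 0 involves very few users, yet it exchanges the visible and invisible levels. After each exchange we can append one more level unnoticed.

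**Parameters.** Let

$$G=\lfloor\sqrt{a/k}\rfloor,\qquad t_0=\Big\lfloor\frac{\zeta\ln G}{24\varepsilon}\Big\rfloor,\qquad t_j=t_0G^j,\qquad s=\zeta t_0\ln n .$$

Let $m$ be the largest integer with $(24G)^m\le n^{1-4\zeta}$, and let $K=t_m/2$. Since $G$ is at least a large constant and at most $n^\zeta$, we have $1\le m\le\ln n/\ln G$ and $24^m\le n^\zeta$. Consequently,

$$\frac{16}{\zeta}\le t_0\le n^\zeta\ln n,\qquad 12t_0\varepsilon(m+1)\le\zeta\ln n,\qquad \frac{n^{1-6\zeta}}{48}\le K\le n. \tag{6}$$

**Blocks.** Place each of the $n$ users independently in $R_j$ with probability $\pi_j$, where $\sum_j\pi_j=1$ and

$$\pi_j/\pi_{j+1}=e^{-s/t_j}/(24G)\qquad(0\le j<m).$$

Then $\pi_m\ge1/2$, and $\mathbf E|R_0|\ge\frac n2(24G)^{-m}e^{-2s/t_0}\ge n^{2\zeta}/2$. By a Chernoff bound, $|R_0|\ge6t_0$ except with probability at most $1/(2n)$.

For a set $U$ of deleted users, put $x_j=|U\cap R_j|/t_j$ for $0\le j\le m$. For other indices, set $x_j=0$ and $R_j=\varnothing$. Define

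$$X_i=x_i+x_{i+2}+\cdots,\qquad Y_i=X_i+\frac{X_{i-1}}G=\sum_{j=i,i+2,\dots}\frac{|U\cap(R_{j-1}\cup R_j)|}{t_j}.$$

For $p\in\{0,1\}$, let $\mathcal P_p$ be the list of unions $R_{j-1}\cup R_j$ with $j\equiv p\pmod 2$. It determines $Y_i$, as a function of $U$, for every $i\equiv p$.

**Two auxiliary functions.** Call a $C^k$ function $g$ on a nonnegative orthant *alternating* if $(-1)^{|\nu|}\partial^\nu g\ge0$ for all multi-indices with $0\le|\nu|\le k$. Sums, products, and compositions with nonnegative linear maps preserve this property. Let

$$\|g\|=\max_{|\nu|\le k}\,k^{-|\nu|}\sup|\partial^\nu g| .$$

The Leibniz rule gives $\|gg'\|\le2^k\|g\|\,\|g'\|$.

First, we need an exponential that is cut off without ceasing to be alternating. Let $\xi_l$ and $\omega_l>0$ be the nodes and weights of $k$-point Gauss–Laguerre quadrature [16]. They satisfy $0<\xi_l<4k$ and $\sum_l\omega_l\xi_l^r=r!$ for $0\le r\le2k-1$. Define

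$$\varphi(x)=\begin{cases}e^{-4kx},&0\le x\le2,\\[2pt] \dfrac{e^{-8k}}{(2k-1)!}\displaystyle\sum_l\omega_l\big(\xi_l-4k(x-2)\big)_+^{2k-1},&x>2.\end{cases}$$

The quadrature identities make the derivatives of order at most $k$ agree at $x=2$. So $\varphi$ is alternating, $\|\varphi\|\le4^k$, and $\varphi(x)=0$ for $x\ge3$.

Second, let $\eta(x)=\Pr[\mathrm{Bin}(2k+1,x)\le k]$ on $[0,1]$, extended by 1 to the left and by 0 to the right. This function is $C^k$. The derivative formula for Bernstein polynomials gives $|\eta^{(r)}|\le(4k+2)^r\le(5k)^r$ for $r\le k$.

**Levels.** For $0\le i\le m$, define the following functions of $x=(x_0,\dots,x_m)$:

$$w_i=\varphi(X_{i-1})\,e^{-4kGX_i}\,(6-Y_i)_+^{2k},\qquad \chi_i=1-\eta(X_{i-1}-1)\,\eta(Y_i-4).$$

Choose $B=e^{O(kG)}$ that is at least $e^{20kG}G^k$, and at least $\|w_i\|$ and $2^k\|\chi_i\|$ for every $i$. Let $C=2B^3$. Given $v\in[0,1]$ and $0\le j\le m$, set $Z_{i,j}=v$ for $i>j$, and

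$$Z_{i,j}=C^{m+1-i}\,w_i+\chi_i\,Z_{i+1,j}\qquad(0\le i\le j).$$

Thus $Z_{i,j}$ is the constant $v$ covered by levels $i,\dots,j$.

**Instances and functions.** In the family $\mathcal V$, each user $u\in\{1,\dots,n\}$ holds at most one tuple, taken from a set of $2^n$ tuples reserved for $u$. Choose one tuple $\theta_u$ uniformly from each set. Let $V^*$ be the instance in which every $u$ holds $\theta_u$.

For an instance $W$, let $U$ be the set of users $u$ who do not hold $\theta_u$ in $W$. For $Z=Z_{i,j}$, define

$$f_Z(W)=\Big\lfloor J\,\big(1-|U|/K\big)_+^{k+1}\,Z(x(U))\Big\rfloor+2^k\sum_{r=1}^k\binom{n-|U|}{r},\qquad J=n(2n)^k .$$

### 5.2 Analysis

**Lemma 5.1.** *Each $f_Z$ has order $k$ and takes values in $[D]$.*

*Proof.* We show by downward induction on $i\le j+1$ that $Z_{i,j}$ is alternating, depends only on the $x_l$ with $l\ge i-1$, and satisfies $\|Z_{i,j}\|\le2BC^{m+1-i}$. This is clear for $i=j+1$. For the induction step,

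$$\|\chi_iZ_{i+1,j}\|\le2B^2C^{m-i}=C^{m+1-i}/B, \tag{7}$$

which gives the norm bound. The claim about the variables is immediate.

Where $X_{i-1}>2$ or $Y_i>5$, we have $\chi_i=1$ locally, so $Z_{i,j}$ is locally a sum of alternating functions. At any other point,

$$\varphi(X_{i-1})\,e^{-4kGX_i}=e^{-4kGY_i}\ge e^{-20kG}.$$

Let $|\nu|\le k$, with $\nu$ supported on indices $l\ge i-1$. All terms in the Leibniz expansion of $(-1)^{|\nu|}\partial^\nu w_i$ are nonnegative. Keep only the term in which every derivative falls on $(6-Y_i)^{2k}$. Each relevant $x_l$ has coefficient at least $1/G$ in $Y_i$, so

$$(-1)^{|\nu|}\partial^\nu w_i\ge e^{-20kG}(k/G)^{|\nu|}\ge k^{|\nu|}/B .$$

By (7), the derivative of $C^{m+1-i}w_i$ therefore dominates that of $\chi_iZ_{i+1,j}$. This completes the induction.

The expression inside the floor is thus an alternating function of the indicator vector of $U$. Let $T$ be a set of between 1 and $k$ users. If $T$ meets $U$, then $\Delta_Tf_Z(W)=0$. Otherwise, the $T$-difference of that expression is an integral of a nonnegative signed derivative. The floor changes this difference by less than $2^k$, while the second summand contributes at least $2^k$. Hence $f_Z$ has order $k$.

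Finally, $f_Z(\varnothing)=0$ because $K\le n$, and

$$f_Z\le2JBC^{m+1}+(2n)^k=n^{O(kG)}\le n^a$$

when $A$ is large. □

Call $U$ *$p$-typical* if $X_{i-1}\le\max\{1,Y_i/6\}$ for all $i\equiv p$ with $0\le i\le m$.

**Lemma 5.2.** *Conditioned on $\mathcal P_p$, a fixed $U$ with $|U|\le K$ is $p$-typical except with probability at most $(m+1)e^{-s/4}$.*

*Proof.* Fix $i\equiv p$. Let $X'$ be $X_{i-1}$ without the term $x_m\le1/2$, if that term occurs. For $j\equiv p$ with $1\le j\le m$, each user of $R_{j-1}\cup R_j$ lies in $R_{j-1}$ independently, with probability at most $e^{-s/t_{j-1}}/(24G)$. Using $e^z-1\le ze^z$, we obtain

$$\mathbf Ee^{sX'}\le\exp\Big(\sum_{j=i,i+2,\dots}\frac{s\,|U\cap(R_{j-1}\cup R_j)|}{24\,t_j}\Big)=e^{sY_i/24}.$$

A violation at $i$ implies $X'>\frac12\max\{1,Y_i/6\}\ge\frac14+\frac{Y_i}{24}$. By Markov's inequality, this has probability at most $e^{-s/4}$. Take a union bound over $i$. □

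**Lemma 5.3.** *Let $j\equiv p$. On $p$-typical sets, $Z_{p,j}$ equals a fixed expression in $v$ and $Y_p,Y_{p+2},\dots,Y_j$. If $j<m$, then $Z_{p,j+1}$ equals the same expression. If $j=m$ and $|U|\le K$, the expression does not depend on $v$.*

*Proof.* Let $i\equiv p$. On a typical set,

$$w_i=e^{-4kGY_i}(6-Y_i)_+^{2k},\qquad \chi_i=1-\eta(Y_i-4).$$

Indeed, if $Y_i\le6$ then $X_{i-1}\le1$, and if $Y_i>6$ then $w_i=0$ and $\chi_i=1$.

If $\chi_i\ne0$, then $Y_i>4$, and typicality gives $X_i=Y_i-X_{i-1}/G\ge3$. So $w_{i+1}=0$ and $\chi_{i+1}=1$ whenever level $i+1$ exists. For every $j'$ with $i\le j'\le m$, we conclude that

$$Z_{i,j'}=C^{m+1-i}e^{-4kGY_i}(6-Y_i)_+^{2k}+\big(1-\eta(Y_i-4)\big)Z_{i+2,j'} .$$

Unrolling from $i=p$ proves the first two claims. For the last, $Y_m\le|U|/t_m\le1/2$, so the coefficient of $v$ vanishes. □

Now let $M$ be a black-box mechanism that is $\varepsilon$-DP for every function of order $k$ and makes at most $Q=n^{\zeta t_0/8}$ evaluations. Let $P_Z$ be its output distribution on input $V^*$ with oracle $f_Z$, averaged over the blocks and the $\theta_u$.

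**Lemma 5.4.** *Let $0\le j\le m$ and $p=j\bmod2$.*

1. *For every event $I$, $P_{Z_{p,j}}(I)\ge e^{-12t_0\varepsilon}P_{Z_{1-p,j}}(I)-1/n$.*
2. *If $j<m$, then $P_{Z_{p,j}}$ and $P_{Z_{p,j+1}}$ are within total variation distance $1/n$.*
3. *If $j=m$, then $P_{Z_{p,m}}$ is within total variation distance $1/n$ of the distribution $P^*$ obtained by setting $v=0$.*

*Proof.* For (1), fix blocks with $|R_0|\ge6t_0$, and a set $U_0\subseteq R_0$ of size $6t_0$. Whenever $U\supseteq U_0$, we have $Y_0\ge6$ and hence $Z_{0,j}=Z_{1,j}$.

Run $M$ on $V^*-U_0$. The two oracles agree until $M$ queries an instance containing some $\theta_u$ with $u\in U_0$. Neither the input nor the answers to other queries depend on these tuples, so this happens with probability at most $Qn2^{-n}\le1/(2n)$. Apply group privacy between $V^*$ and $V^*-U_0$, once for each oracle, and average over the blocks.

For (2) and (3), define an ideal oracle by replacing $Z$, in the formula for $f_Z$, with the expression of Lemma 5.3. It depends on the blocks only through $\mathcal P_p$. Both real oracles agree with it when $U$ is $p$-typical, and also when $|U|>K$.

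Run $M$ with the ideal oracle for at most $Q$ queries. Given $\mathcal P_p$, its queries are independent of the blocks. By Lemma 5.2, both real runs coincide with this run except with probability

$$Q(m+1)e^{-s/4}=(m+1)\,n^{-\zeta t_0/8}\le1/n ,$$

where the last step uses (6). □

**Theorem 5.5.** *Assume (5). Suppose a black-box mechanism is $\varepsilon$-DP and $(\rho,n^{1-\gamma})$-down neighborhood optimal, for some $\rho$, on all functions of order $k$ with values in $[n^a]$. Then it makes $n^{\Omega(\log(a/k)/\varepsilon)}$ evaluations, where the hidden constant depends only on $\gamma$.*

*Proof.* Suppose it makes at most $Q$ evaluations. For the constant $Z=v$, the global sensitivity of $f_Z$ is at most

$$J(k+1)/K+1+(2n)^k\le Jn^{8\zeta-1},$$

by (5) and (6). The Laplace mechanism then gives $\mathcal L(V^*,\rho)\le2Jn^{9\zeta-1}$ for every $\rho$.

Let $I_v$ be the interval of radius $2Jn^{-3\zeta}$ around $f_v(V^*)$. Optimality implies $P_v(I_v)\ge2/3$. The center of $I_v$ is $\lfloor Jv\rfloor$ plus a fixed number. Hence, for $N=\lceil n^{2\zeta}\rceil$, the intervals $I_v$ with $v\in\{1/N,2/N,\dots,1\}$ are disjoint.

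Follow the chain

$$v=Z_{1,0}\to Z_{0,0}\approx Z_{0,1}\to Z_{1,1}\approx Z_{1,2}\to Z_{0,2}\approx\cdots\to Z_{m\bmod2,\,m}.$$

Each $\to$ is an application of Lemma 5.4(1), and each $\approx$ is an application of Lemma 5.4(2). Finish with Lemma 5.4(3). By (6),

$$P^*(I_v)\ge\tfrac23\,e^{-12t_0\varepsilon(m+1)}-\frac{2m+2}n\ge\tfrac12\,n^{-\zeta}.$$

Summing over the $N$ disjoint intervals gives a probability greater than 1, a contradiction. So the mechanism makes more than $Q=n^{\zeta t_0/8}$ evaluations. □

*Proof of Theorem 1.1(2).* For each fixed $\gamma$, condition (5) eventually holds, and the bound of Theorem 5.5 is $n^{\omega(1)}$. □

## 6 A MATCHING MECHANISM FOR LOW ORDERS

### 6.1 The Mechanism

Let $f$ have order 2. For an integer $r\ge0$, let

$$\mathrm{len}(V,r)=\min\{|U|:f(V-U)\le r\}.$$

Let $g(V,r)$ be the number of steps needed to reach a value at most $r$ by repeatedly deleting a user of largest marginal contribution, with ties broken in a fixed order. For $r<0$, extend both quantities by adding $|r|$ to their values at 0.

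By (2), each greedy step removes at least a $1/\mathrm{len}(V,r)$ fraction of the excess over $r\ge0$. This gives the familiar bound [18]

$$\mathrm{len}\le g\le\alpha\cdot\mathrm{len},\qquad\alpha=1+\ln D .$$

Put $\lambda=\lceil12\ln(4\alpha)/\varepsilon\rceil$ and $b(V,r)=\lambda+\mathrm{len}(V,r)$. The function $\phi(W)=\ln(\lambda+g(W,r))$ varies little near $V$, so a shallow search can make it Lipschitz. This idea comes from the bounded-range filter of [12, Appendix C]. We use the following variant:

$$\phi_1(W)=\frac1\lambda\sum_{j=0}^{\lambda-1}\max_{|U|\le j}\phi(W-U),\qquad \phi_2(W)=\frac1\lambda\sum_{j=0}^{\lambda-1}\min_{|U|\le j}\phi_1(W-U).$$

Let $\tilde b(V,r)=e^{\phi_2(V)}$.

> **Algorithm 2: `GreedyShiftedInverse`**
>
> 1. Set $\tau=\lceil C_1\alpha^2\rceil\lambda$, for a large constant $C_1$. If $\tau>D$, return 0.
> 2. For $r\in\{-2\tau,\dots,D\}$, set $\displaystyle\mu(r)=\min_{-2\tau\le r'\le r}\frac{\tilde b(V,r')}{r-r'+1}$.
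> 3. Sample $r$ with probability proportional to $\mu(r)\cdot\min\{\tilde b(V,r)/\tau,\ \tau/\tilde b(V,r)\}^2$.
> 4. Return $\max\{r,0\}$.

As in [9], the target lies about $\tau$ deletions below the true answer. Here the weights decay only polynomially, so the factor $\mu$ is needed to keep long runs of poor answers from dominating.

### 6.2 Analysis

**Lemma 6.1.** *We have $b/4\le\tilde b\le\alpha b$, and $\ln\tilde b(\cdot,r)$ has sensitivity at most $\varepsilon/6$.*

*Proof.* Deleting $U$ lowers $\mathrm{len}$ by between 0 and $|U|$. So for $|U|\le3\lambda$, the value $\phi(V-U)$ lies in $[\ln(b/4),\ln(\alpha b)]$, where $b=b(V,r)$. This proves the first claim.

Let $\kappa=\ln(4\alpha)/\lambda\le\varepsilon/12$. For $W=V-U$ with $|U|\le\lambda$, the $j$-th maximum in $\phi_1(W-u)$ is at most the $(j+1)$-st maximum for $W$. Telescoping gives $\phi_1(W-u)\le\phi_1(W)+\kappa$, and consequently $\phi_2(V-u)\le\phi_2(V)+\kappa$.

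Similarly, the $j$-th minimum in $\phi_2(V-u)$ is at least the $(j+1)$-st minimum for $V$. So $\phi_2(V-u)\ge\phi_2(V)-\kappa$. Neighbors share $V-u$, so their values differ by at most $2\kappa$. □

**Lemma 6.2.** *For every $T$, the set $\{r:b(V,r)\le T\}$ has $\mu$-mass $O(\alpha^2T)$. For every integer $1\le i\le2\tau$, the set $\{r:\mathrm{len}(V,r)=i\}$ has $\mu$-mass at least $1/4$.*

*Proof.* For the first claim, take $r'$ to be the smallest element of the set. The mass is at most $\alpha T$ times a harmonic sum with at most $3D+1$ terms.

For the second, suppose first that $i\le\mathrm{len}(V,0)$. The set consists of the $\sigma=\check f(V,i-1)-\check f(V,i)$ integers in $[\check f(V,i),\check f(V,i-1))$. Let $W$ attain $\check f(V,i-1)>0$. Then $\sigma\ge\mathrm{DS}(W)\ge1$. For $r$ in the set and $0\le r'\le r$, inequality (2) gives

$$\mathrm{len}(V,r')\ge\mathrm{len}(W,r')\ge\frac{f(W)-r'}{\sigma}\ge\frac{r-r'+1}{\sigma}.$$

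Since $\sigma\ge1$, the bound extends to $r'<0$. So $\mu(r)\ge1/(4\sigma)$ for each of the $\sigma$ elements.

If $i>\mathrm{len}(V,0)$, the set is a single negative integer $r\ge-2\tau$. Then $b(V,r')\ge r-r'+1$ for all $r'\le r$, so $\mu(r)\ge1/4$. □

**Theorem 6.3.** *For functions of order 2, `GreedyShiftedInverse` is $\varepsilon$-DP, makes $n^{O(\log\log D/\varepsilon)}$ evaluations, and is $(1,O(\log^7D/\varepsilon))$-down neighborhood optimal.*

*Proof.* If $\tau>D$, the error is at most $\tau\cdot\mathrm{DS}(V)$, since $\mathrm{DS}(V)\ge1$ unless $f(V)=0$. Assume $\tau\le D$.

By Lemma 6.1, each weight changes by a factor of at most $e^{\varepsilon/2}$ between neighbors, which gives privacy. One greedy run serves all $r$, and $n^{O(\lambda)}$ runs are needed.

By Lemma 6.2, the outputs with $\tau<b(V,r)\le2\tau$ have total weight $\Omega(\tau/\alpha^2)$. We compare two bad sets against this.

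- The outputs $r\ge f(V)$ have $b(V,r)=\lambda$. Their weight is $O(\alpha^2\lambda)(\alpha\lambda/\tau)^2$, so their probability is $O(C_1^{-3})$.
- The outputs with $T<b(V,r)\le2T$ have weight $O(\alpha^2\tau^2/T)$. Summing over $T=2^iC_1\alpha^4\tau$ for $i\ge0$, the event $b(V,r)>C_1\alpha^4\tau$ has probability $O(1/C_1)$.

For large $C_1$, both are avoided with probability at least $2/3$. Then (2) bounds the error by $C_1\alpha^4\tau\cdot\mathrm{DS}(V)=O(\alpha^6\lambda)\,\mathrm{DS}(V)$. The result follows from (1). □

For constant $k\ge2$ and $\log D\ge(\log n)^{1+\Omega(1)}$, we have $\log(a/k)=\Theta(\log\log D)$. If also $\log D$ and $1/\varepsilon$ are $n^{o(1)}$, Theorems 5.5 and 6.3 match. Every ratio between that of Theorem 6.3 and $n^{1-\gamma}$ then takes $n^{\Theta(\log\log D/\varepsilon)}$ evaluations.

## 7 SPECIFIC FUNCTIONS

*Implicit sums.* Integer frequency moments and counts of join results are sums, so they have every order. Taking $h=\lceil\log_2n\rceil$ and $k\ge\log^2n$ in Theorem 4.5 gives radius 1 and ratio $O(2^a\log n\log\log D/\varepsilon)$. The degree of the polynomial running time does not depend on $a$.

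For example, the number of $p$-node walks in a graph has $a=p$ and can be evaluated by $p$ matrix-vector products. Under node-DP, the linear program of [9] for this count can have $\binom np$ variables. Our mechanism never lists the walks, at the price of a larger ratio.

*Counts above a capacity.* Suppose every tuple has one contributor, and let $\psi_i$ be the number of users holding value $i$. For $k\ge2$ and a capacity $s\ge1$, the function $\sum_i\binom{(\psi_i-s)_+}{k-1}$ has order $k$, and in general not order $k+1$. This is because the $(k-1)$-st difference of each summand is a unit step in $\psi_i$. For $k=2$ it is the total overflow. If there are polynomially many values, each held by $n^{o(1)}$ users, then $a=O(1)+o(k)$. Theorem 1.1(1) therefore applies whenever $k\to\infty$ and $k=O(\log n)$.

## 8 FUTURE WORK

Theorem 1.1 locates the threshold but leaves open the best exponent of $n$ when $k/a$ is a constant. It also leaves open whether ratio $n^{o(1)}$ is achievable in polynomial time when $\log D=\Omega(\log^2n)$, even for sums. Finally, our lower bound is for black-box access. It would be interesting to prove a counterpart for functions given by circuits, under a computational assumption.
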